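# A short inductive proof of the greedy guarantee for approximately non-k-submodular maximization with matroid constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A k-submodular function evaluates assignments in which each chosen element receives one of k labels. Consider an objective within a factor 1 ± ε, where 0 ≤ ε < 1, of a nonnegative monotone function with diminishing-return (DR) ratio α. Under a matroid constraint of rank B, the greedy algorithm that always takes a best feasible extension is known to achieve the ratio

$$\frac{(1-\varepsilon)^2\alpha}{(1+\varepsilon)\,[\,2\varepsilon B+(1-\varepsilon)(\alpha+1)\,]}.$$

This paper proves that theorem, with the same hypotheses and constant, by one short induction. The inductive step applies the matroid augmentation axiom once and adds two inequalities. It needs no base-exchange lemma, no sequence of intermediate bases and no case analysis. The companion guarantee, for errors in the marginal gains, follows from the case ε = 0.

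**Key words:** k-submodular function, matroid constraint, DR ratio, greedy algorithm

## 0 Introduction

Many allocation problems ask both which items to use and what role to give each of them. A site may host one of several kinds of sensor, and a task may go to one of several agents. When additional choices bring diminishing returns, such problems are modeled by k-submodular functions. In practice, returns may diminish only up to a constant factor, and values may be observed with error. Ref. [1] showed that the greedy algorithm keeps a guarantee under a matroid constraint when both effects are present.

Labels create an obstacle in the analysis. For k = 1, one compares the greedy and optimal solutions through their union. For k ≥ 2, the two solutions may label an element differently, and then their union is outside the domain of the function. The usual remedy is to turn an optimal base into the greedy base by a sequence of exchanges.

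We instead compare the two solutions in the presence of an arbitrary common background assignment. This stronger statement has a very short induction, whose step moves one labeled element from the optimal solution into the background.

## 1 Related work

For monotone submodular functions, Fisher et al. [2] proved that the greedy algorithm is a 1/2-approximation under a matroid constraint. Conforti and Cornuéjols [3, Lemma 2.2] ordered an optimal base so that its t-th element is available at the t-th greedy step. Lehmann et al. [4] analyzed greedy allocation by an induction that removes the first step.

For monotone k-submodular functions, Ward and Živný [5] and Iwata et al. [6] treated the unconstrained problem by interpolating between an optimal solution and the output. Ohsaka and Yoshida [7] carried this method to size constraints. Sakaue [8] extended it to matroids with a base-exchange lemma and obtained the ratio 1/2. The same construction is used in later work on bandit feedback [9] and on covering [10].

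Horel and Singer [11] studied submodular maximization with multiplicative errors. Zheng et al. [12] considered k-submodular functions with errors in values or in marginal gains, under size constraints. Matsuoka and Ohsaka [13] treated weakly k-submodular and approximately k-submodular functions under matroid constraints. Ref. [1] combined these two relaxations in the two theorems reproved here.

The closest earlier proofs are those of Refs. [1, 8], which have four parts.

1. Start from an optimal solution supported on a base.
2. Establish a base-exchange lemma by repeated augmentation [8, Lemma 2].
3. Construct solutions $o^{(t-1/2)}$ and $o^{(t)}$, maintaining that each $o^{(t)}$ contains the current greedy solution and is supported on a base.
4. Bound the loss in each exchange and sum the bounds.

Ref. [1] carries out the last part separately for each of its theorems. The proof below dispenses with the first three parts and does the estimate once.

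Several ideas are inherited. Unrolling our induction gives an ordering of the kind used in Ref. [3] and an interpolation in the spirit of Refs. [5–8], here run from the last greedy step and without feasibility requirements. The one-step error estimate is that of Refs. [1, 12]. The reduction used for Theorem 2 appears, for k = 1 and α = 1, in the proof of Theorem 4.1 of Ref. [12]. Our contribution is the induction hypothesis of Lemma 1 and the resulting proof. No cited result is used in that proof.

Section 2 fixes the definitions, and Section 3 gives the algorithm and the proofs. Section 4 presents an example with equality in Lemma 1, and Section 5 concludes.

## 2 Preliminaries

Let G be a set of n elements and let $[k]=\{1,\dots,k\}$. We identify a tuple $(X_1,\dots,X_k)\in(k+1)^G$ of disjoint subsets of G with the set of pairs $x=\{(u,i):u\in X_i\}$, called an *assignment*. Its support is $\operatorname{supp}(x)=\bigcup_i X_i$, so $|x|=|\operatorname{supp}(x)|$. The usual partial order on $(k+1)^G$ becomes inclusion.

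Two assignments are *separate* if their supports are disjoint. The union of separate assignments x and y is an assignment, written $x+y$. A single pair $e=(u,i)$ is also regarded as an assignment. If e is separate from x, its marginal gain is $h(e\mid x)=h(x+e)-h(x)$.

Throughout, $0\le\alpha\le1$ and $0\le\varepsilon<1$. The condition ε < 1 is implicit in Ref. [1], where inequalities are divided by 1 − ε. Put

$$\delta=\frac{2\varepsilon}{1-\varepsilon},\qquad\text{so that}\qquad 1+\delta=\frac{1+\varepsilon}{1-\varepsilon}.$$

**Definition 1: monotone α-weakly k-submodular function.** A function $h:(k+1)^G\to\mathbb R_{\ge0}$ is monotone if $h(x)\le h(y)$ whenever $x\subseteq y$. It is α-weakly k-submodular if

$$\alpha\,h(e\mid y)\le h(e\mid x) \tag{1}$$

for all $x\subseteq y$ and every pair e separate from y. The largest such α is the DR ratio, but any α satisfying (1) may be used below.

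**Definition 2: ε-A-α-WS property.** A function $H:(k+1)^G\to\mathbb R_{\ge0}$ is ε-approximately α-weakly k-submodular if some monotone α-weakly k-submodular h satisfies, for all x,

$$(1-\varepsilon)h(x)\le H(x)\le(1+\varepsilon)h(x). \tag{2}$$

**Definition 3: ε-A-α-WDR property.** A function $H:(k+1)^G\to\mathbb R_{\ge0}$ has ε-approximately α-weakly diminishing returns if some monotone α-weakly k-submodular h satisfies, for all x and every pair e separate from x,

$$(1-\varepsilon)h(e\mid x)\le H(e\mid x)\le(1+\varepsilon)h(e\mid x). \tag{3}$$

**Definition 4: matroid.** A matroid $(G,\mathcal F)$ is given by a nonempty family $\mathcal F\subseteq2^G$ that is closed under taking subsets and satisfies the *augmentation axiom*: if $S,T\in\mathcal F$ and $|S|<|T|$, then $S\cup\{u\}\in\mathcal F$ for some $u\in T\setminus S$. Its rank B is the largest size of a member of $\mathcal F$.

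An assignment is *feasible* if its support lies in $\mathcal F$. A pair e is *addable* to w if e is separate from w and $w+e$ is feasible. In these terms, the axiom says that if w and x are feasible and $|w|<|x|$, then some pair of x is addable to w.

## 3 Greedy algorithm and analysis

### 3.1 Greedy algorithm

Maximizing $H(w+e)$ over e is the same as maximizing $H(e\mid w)$, so one algorithm serves both classes of functions.

> **Algorithm 1** Greedy algorithm
>
> **Input:** a matroid $(G,\mathcal F)$ of rank B and a function H
> **Output:** a feasible assignment $w^{(B)}$
>
> 1. Set $w^{(0)}=\varnothing$.
> 2. For $t=1,\dots,B$, choose a pair e maximizing $H(w^{(t-1)}+e)$ among the pairs addable to $w^{(t-1)}$, and set $w^{(t)}=w^{(t-1)}+e$.
> 3. Return $w^{(B)}$.

Ties are broken arbitrarily. An addable pair exists at every step by the augmentation axiom, so $|w^{(t)}|=t$. The algorithm makes $O(nkB)$ oracle calls.

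**Remark 1:** This is the rule described in the text of Section 3.1 of Ref. [1]. The pseudocode there tests feasibility after the maximization. It must be read as maximizing over addable pairs, since otherwise one rejected pair could be selected in every remaining iteration.

### 3.2 Analysis

**Lemma 1:** Let H be ε-A-α-WS, with h as in Definition 2. Let x be a feasible assignment and put $t=|x|$. For every assignment c, feasible or not, that is separate from both x and $w^{(t)}$,

$$\alpha\,\big[h(c+x)-h(c+w^{(t)})\big]\le(1+\delta t)\,h(w^{(t)}).$$

**Proof.** We use induction on t. For $t=0$ the left side is zero and the right side is nonnegative.

Let $t\ge1$ and write $w=w^{(t-1)}$. Since $|w|<|x|$, some pair $e\in x$ is addable to w. The greedy rule gives $H(w+e)\le H(w^{(t)})$, so $h(w+e)\le(1+\delta)h(w^{(t)})$ by (2). The assignments c, e and w are pairwise separate. Hence monotonicity and (1) give

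$$\alpha\,\big[h(c+e+w)-h(c+w^{(t)})\big]\le\alpha\,h(e\mid c+w)\le h(e\mid w)\le(1+\delta)h(w^{(t)})-h(w). \tag{4}$$

Now move e from x to c. The assignment $x\setminus\{e\}$ is feasible and has size $t-1$, and $c+e$ is separate from both it and w. The induction hypothesis gives

$$\alpha\,\big[h(c+x)-h(c+e+w)\big]\le h(w)+\delta(t-1)\,h(w). \tag{5}$$

Add (4) and (5), and use $h(w)\le h(w^{(t)})$. ∎

**Theorem 1** (Theorem 1 of Ref. [1])**:** Let H be ε-A-α-WS with $0\le\varepsilon<1$, and let $(G,\mathcal F)$ be a matroid of rank B. For every feasible o, and in particular for an optimal one, the output of Algorithm 1 satisfies

$$H(w^{(B)})\ge\frac{(1-\varepsilon)^2\alpha}{(1+\varepsilon)\,[\,2\varepsilon B+(1-\varepsilon)(\alpha+1)\,]}\,H(o).$$

**Proof.** Apply Lemma 1 with $x=o$ and $c=\varnothing$. As $t=|o|\le B$ and h is monotone, this gives $\alpha h(o)\le(\alpha+1+\delta B)\,h(w^{(B)})$. By (2),

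$$H(w^{(B)})\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\alpha}{\alpha+1+\delta B}\,H(o).$$

Substituting $\delta=2\varepsilon/(1-\varepsilon)$ gives the stated ratio. ∎

**Theorem 2** (Theorem 2 of Ref. [1])**:** Let H be ε-A-α-WDR with $0\le\varepsilon<1$, and let $(G,\mathcal F)$ be a matroid of rank B. For every feasible o, the output of Algorithm 1 satisfies

$$H(w^{(B)})\ge\frac{(1-\varepsilon)\alpha}{1+\varepsilon+\alpha-\varepsilon\alpha}\,H(o).$$

**Proof.** Put $\beta=\alpha(1-\varepsilon)/(1+\varepsilon)$. By (3), the marginal gains of H are nonnegative, so H is monotone. For $x\subseteq y$ and e separate from y, (1) and (3) give

$$H(e\mid x)\ge(1-\varepsilon)h(e\mid x)\ge(1-\varepsilon)\alpha\,h(e\mid y)\ge\beta\,H(e\mid y).$$

Thus H is itself β-weakly k-submodular. Theorem 1, with $(H,\beta,0)$ in place of $(h,\alpha,\varepsilon)$, gives the ratio $\beta/(1+\beta)$, which is the stated one. ∎

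Both proofs are now complete. The next two remarks explain why base exchange was unnecessary.

**Remark 2:** The assignment $c+e+w$ may be infeasible. This is harmless because, as in Ref. [1], h is monotone and satisfies (1) on all of $(k+1)^G$. The greedy comparison only needs $w+e$ to be feasible. Moreover, the augmentation axiom supplies an element outside $\operatorname{supp}(w)$, so conflicting labels never meet.

**Remark 3:** The induction also works for constraints without a base-exchange property. Let p be a positive integer and let $\mathcal F$ be a *p-system*: a nonempty family closed under subsets, in which the maximal independent subsets of any one set differ in size by a factor of at most p. Run the greedy rule until no pair is addable, and let B be the number of steps. Then, for $0\le t\le B$, Lemma 1 holds for all feasible x with $|x|\le pt$, with its right side multiplied by p.

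Indeed, a feasible assignment with more than $p|w|$ pairs contains a pair addable to w. Otherwise $\operatorname{supp}(w)$ would be a maximal independent subset of the union of the two supports, and too small. We can therefore remove from x a set y of at most p pairs, each addable to $w=w^{(t-1)}$, leaving at most $p(t-1)$ pairs. Use y in place of e. Applying (1) once for each pair of y gives (4), and the induction hypothesis gives (5), both with right sides multiplied by p.

Every feasible o has $|o|\le pB$, so $\alpha h(o)\le[\alpha+p(1+\delta B)]\,h(w^{(B)})$. For k = α = 1 and ε = 0, this is the classical ratio $1/(p+1)$ [2, 14].

## 4 Numerical example

The algorithm is unchanged, so we refer to Ref. [1] for experiments. Here we check that Lemma 1 can hold with equality when α = 1, for any $0\le\varepsilon<1$ and $B\ge2$.

Take $G=[B]$, $\mathcal F=2^G$ and $k=2$. Write $a_t=(t,1)$, $b_t=(t,2)$ and $o=\{b_1,\dots,b_B\}$, and define

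$$h(x)=\min\{1,\ |x\cap\{a_1,\dots,a_B,b_B\}|\}+|x\cap\{b_1\}|+\delta\,|x\cap o|.$$

Each term is monotone and satisfies (1) with α = 1. Let $H=(1+\varepsilon)h$ on o and on assignments using only label 1, and let $H=(1-\varepsilon)h$ elsewhere.

Suppose that $w^{(t-1)}=\{a_1,\dots,a_{t-1}\}$. Every extension with label 1 has H-value $1+\varepsilon$. Every extension with label 2 has H-value at most $(1-\varepsilon)(1+\delta)=1+\varepsilon$. The algorithm may therefore choose $a_1,\dots,a_B$ in turn. Then

$$h(w^{(B)})=1,\qquad h(o)=2+\delta B,$$

which is equality in Lemma 1 for $x=o$ and $c=\varnothing$.

The achieved ratio is $H(w^{(B)})/H(o)=1/(2+\delta B)$, and the guarantee of Theorem 1 is smaller only by the factor $(1-\varepsilon)/(1+\varepsilon)$. For B = 9 and ε = 0.1, the two numbers are 1/4 and 9/44.

## 5 Conclusions

Both greedy guarantees of Ref. [1] follow from one inequality, which compares a feasible assignment with the greedy solution of the same size over a common background. Allowing this background to be arbitrary reduces the matroid part of the analysis to the defining axioms. Future work may examine whether a similar hypothesis shortens the analyses for individual size constraints or for non-monotone objectives.
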